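# A Short Proof of Identifiability for Cyclic Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Mooij, Janzing, Heskes and Schölkopf on the identifiability of bivariate additive Gaussian-noise models with feedback. The proof compares log-densities at three points and then compares two Gaussian distribution functions. It involves no differential equations and no derivatives beyond the first. It also yields a sharper conclusion: if two such models induce the same distribution but have different causal graphs, then all their mechanisms are affine.

## 1 Introduction

A basic problem in causal discovery is to decide from the joint distribution of $X$ and $Y$ whether $X$ causes $Y$, $Y$ causes $X$, both, or neither. This is only possible if the causal mechanisms are restricted. One common restriction is that the noise enters additively. In the absence of feedback, Hoyer *et al.* [1] showed that this generically determines the causal direction, and Peters *et al.* [2] developed the theory for many variables.

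Mooij *et al.* [3] extended bivariate identifiability to models with feedback and Gaussian noise. Feedback adds a Jacobian term to the log-density, and this term couples the two mechanisms. Their proof, the only earlier one that we know of, takes a mixed second derivative of the log-density and distinguishes cases by the number of arrows. The resulting nonlinear functional-differential equations are reduced to ordinary differential equations by repeated division and differentiation, a technique they take from [4, 5]. The solutions are then substituted back. The calculation is outlined in [3, Section 3.2] and carried out in a supplement. It leaves two families of exceptions: the affine models, and a family described by a nonlinear second-order differential equation.

Our starting point is that the Jacobian term is *bounded* under the hypothesis of the theorem, so it never has to be differentiated. Boundedness alone forces the mechanism of a disputed arrow to be affine. The opposite mechanism then defines an increasing map from one Gaussian variable to another, and so it is affine as well. This proves the theorem of [3] in full and shows that its second family of exceptions is contained in the first.

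## 2 Cyclic additive noise models

We use the setting of [3]. A bivariate *additive Gaussian-noise model* $\mathcal M$ is given by

$$X = f_X(Y) + E_X, \qquad Y = f_Y(X) + E_Y, \tag{1}$$

where the *mechanisms* $f_X, f_Y:\mathbb R\to\mathbb R$ are continuously differentiable, and the noise variables $E_X\sim\mathcal N(0,\alpha_X^{-1})$ and $E_Y\sim\mathcal N(0,\alpha_Y^{-1})$ are independent. The *causal graph* has the arrow $X\to Y$ exactly when $f_Y$ is nonconstant, and the arrow $Y\to X$ exactly when $f_X$ is nonconstant. As in [3, Theorem 1], we assume

$$r := \sup_{x,y}\,|f_X'(y)f_Y'(x)| < 1. \tag{2}$$

**The induced density**

The following facts are in [3, Lemma 1 and equation (4)]. We include a direct proof to keep the paper self-contained.

**Lemma 1** *Under (2), the equations (1) have exactly one solution for each value of the noise, and $(X,Y)$ has the continuous density*

$$p(x,y) = \frac{\sqrt{\alpha_X\alpha_Y}}{2\pi}\,J(x,y)\,e^{-Q(x,y)/2}, \tag{3}$$

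*where*

$$J(x,y) := 1-f_X'(y)f_Y'(x)\in[1-r,\,1+r], \qquad Q(x,y) := \alpha_X\big(x-f_X(y)\big)^2+\alpha_Y\big(y-f_Y(x)\big)^2 .$$

**Proof.** Given noise values $(e_X,e_Y)$, substituting $y=f_Y(x)+e_Y$ leaves the equation $x-f_X\big(f_Y(x)+e_Y\big)=e_X$. Its left side has derivative at least $1-r>0$ in $x$, so there is exactly one solution. Hence $(x,y)\mapsto\big(x-f_X(y),\,y-f_Y(x)\big)$ is a continuously differentiable bijection of $\mathbb R^2$. It sends $(X,Y)$ to $(E_X,E_Y)$ and has Jacobian determinant $J>0$, so (3) is the change of variables formula. $\square$

## 3 Identifiability

We now compare $\mathcal M$ with a second model $\tilde{\mathcal M}$, all of whose quantities carry a tilde.

### 3.1 The bivariate case

**Theorem 1** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be additive Gaussian-noise models that both satisfy (2) and induce the same distribution of $(X,Y)$. Then their causal graphs are equal, or $f_X, f_Y,\tilde f_X,\tilde f_Y$ are all affine.*

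Theorem 1 of [3] has the same hypotheses. Its conclusion allows these two alternatives and a third, in which one model is acyclic, the other is cyclic, and the mechanisms satisfy equations (5) and (6) of [3]. It therefore follows at once from the statement above.

The affine exception cannot be removed. For example, the cyclic model with $f_X(y)=y/2$, $f_Y(x)=x/2$ and $\alpha_X=\alpha_Y=1$ induces a bivariate Gaussian distribution with correlation $4/5$. Regressing either variable on the other gives an acyclic model for the same distribution.

### 3.2 Proof

Suppose the graphs differ, so that some arrow is present in one model and absent in the other. After exchanging the models or the variables if necessary, $f_Y$ is nonconstant and $\tilde f_Y\equiv\tilde D$ is constant.

**Step 1: $f_Y$ is affine.** The two densities are continuous, so they agree everywhere. By (3),

$$Q-\tilde Q = 2\log (J/\tilde J)+\text{const}. \tag{4}$$

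Since $J$ and $\tilde J$ are bounded away from $0$ and $\infty$, the function $Q-\tilde Q$ is bounded on $\mathbb R^2$. On the other hand, expanding the squares and using that $\tilde f_Y$ is constant gives

$$Q(x,y)-\tilde Q(x,y) = -2\alpha_Y\,y\,f_Y(x)+u(x)+x\,v(y)+w(y), \tag{5}$$

where $v:=2\tilde\alpha_X\tilde f_X-2\alpha_Xf_X$, and $u$ and $w$ collect the terms that involve only $x$ and only $y$, respectively.

Fix $t\in\mathbb R$. For a function $\phi$ of $x$, define the number

$$\Delta\phi := \phi(t)-t\,\phi(1)-(1-t)\,\phi(0),$$

which is zero if $\phi$ is affine. Apply $\Delta$ to (5) for each fixed $y$. The left side becomes a bounded function of $y$. On the right side $x\,v(y)+w(y)$ drops out, leaving

$$-2\alpha_Y\,y\,\Delta f_Y+\Delta u .$$

This is bounded in $y$ only if $\Delta f_Y=0$, that is, $f_Y(t)=t f_Y(1)+(1-t)f_Y(0)$. Since $t$ was arbitrary, $f_Y(x)=Cx+D$ for constants $C$ and $D$. Here $C\neq0$, because $f_Y$ is nonconstant.

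**Step 2: $f_X$ is affine.** The function $T(y):=y-Cf_X(y)$ is strictly increasing, since $T'=J>0$. Substituting the first equation of (1) into the second gives

$$T(Y)=D+CE_X+E_Y\sim\mathcal N(D,\tau^2)$$

for some $\tau>0$. In $\tilde{\mathcal M}$ we have $Y=\tilde D+\tilde E_Y$, so in both models $Y\sim\mathcal N(\tilde D,\sigma^2)$ for some $\sigma>0$. Writing $\Phi$ for the standard normal distribution function, we obtain for every $y$

$$\Phi\Big(\frac{y-\tilde D}{\sigma}\Big)=P(Y\le y)=P\big(T(Y)\le T(y)\big)=\Phi\Big(\frac{T(y)-D}{\tau}\Big).$$

As $\Phi$ is injective, $T$ is affine. Hence so is $f_X(y)=\big(y-T(y)\big)/C$.

**Step 3: $\tilde f_X$ is affine.** Now $J$ is constant and $\tilde J=1$, so $Q-\tilde Q$ is constant by (4). Equating the values of (5) at $x=1$ and $x=0$ gives $v(y)=2\alpha_YCy+u(0)-u(1)$. Thus $v$ is affine, and so is $\tilde f_X=(v+2\alpha_Xf_X)/(2\tilde\alpha_X)$. The fourth mechanism $\tilde f_Y$ is constant, which completes the proof. $\square$

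## 4 Discussion and Conclusion

We have proved the identifiability theorem of [3] for continuously differentiable mechanisms, and shown that all exceptions to it are affine. In particular, no nonlinear solution of the differential equation (6) of [3] can arise from a pair of models that satisfy the hypotheses and have different graphs.

Several ingredients are borrowed. The density formula is from [3]. Equating two log-densities and eliminating unknown functions of a single variable is the strategy of [1, 3, 4], where the elimination is done by differentiation. Our $\Delta$ is, up to a factor, the usual second divided difference. Step 2 uses the classical fact that an increasing map between two distributions with positive densities on the line is determined by their distribution functions. The simplification comes from using two global facts in place of local calculations: the Jacobian term is bounded, and a variable without parents has a Gaussian marginal.

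Like the original theorem, ours concerns the causal graph of two variables with Gaussian noise. The argument relies on the quadratic form of the Gaussian log-density, and we make no claim about other noise distributions or larger graphs.
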